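\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Second-Order Rates Need Quadratic Memory,\\ Even with Random Access to the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares when the $n$ data points in $\R^d$ are kept in read-only storage. An algorithm may read them in any adaptive order and as often as it likes, with unlimited computation, but it keeps only $o(d^2)$ bits between reads. For every fixed condition number $\kappa\ge9$ and relative accuracy $\varepsilon\le1/4$, we prove that it needs $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ reads on Gaussian data with $n\le4d$. Chebyshev iteration attains this bound with nearly linear memory, while $O(d^2)$ bits allow a single pass. Hence no way of using Hessian information improves on accelerated first-order methods in the worst case by more than a constant factor, unless it takes quadratic memory. The proof expands the minimizer in a von Neumann series and shows that an algorithm can predict only those terms whose data points it has read in the right order.
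\end{abstract}

\section{Introduction}

The basic example of empirical risk minimization is
\begin{equation}\label{eq:F}
F(x):=\frac1{2n}\sum_{l=1}^n(z_l^\top x-\upsilon_l)^2,\qquad x^*:=\arg\min_{x\in\R^d}F(x),
\end{equation}
with data points $z_l\in\R^d$ and labels $\upsilon_l\in\R$. Let $\kappa$ be the condition number of $\nabla^2F$. Newton's method reads each data point once and stores a $d\times d$ matrix. Accelerated first-order methods store a few vectors and make about $\sqrt\kappa\log(1/\varepsilon)$ passes over the data. Stochastic second-order methods try to obtain the speed of the first with the storage of the second. We prove that this cannot be done in general.

\subsection{LISSA, ISSA and known lower bounds}

LISSA \cite{ABH} and ISSA \cite{Mutny} both combine full gradients with the von Neumann series $H^{-1}=\sum_{j\ge0}(I-H)^j$, replacing each factor by a sampled Hessian. LISSA applies the series to a vector and starts again for each new gradient. The practical version of ISSA keeps the estimate as a matrix and reuses it. This raises the question of whether some smaller summary of the curvature could be kept instead.

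The known bounds closest to ours restrict either the algorithm or its access to the data.

\emph{Restricted algorithms.} Arjevani and Shamir \cite{AS} showed that second-order information does not improve the accelerated rate for finite sums. They assume that indices are chosen independently of the data and that Hessians are combined only in prescribed algebraic ways. Some restriction is necessary, since one pass determines $F$. The bounds for gradient and proximal oracles \cite{WS} and for matrix--vector products \cite{DEM} do not let the algorithm look at a data point.

\emph{Restricted access.} Sharan, Sidford and Valiant \cite{SSV} proved a memory--sample trade-off for a stream of fresh examples, recently sharpened to $\Omega(d\log(1/\varepsilon))$ samples \cite{OpenAI}. Dagan, Kur and Shamir \cite{DKS} proved quadratic space bounds for a single pass. The memory--query trade-offs of \cite{MSSV,MNS} concern subgradient oracles for nonsmooth functions.

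Finite-sum methods revisit their data and can choose what to revisit. This is the cell-probe setting of \cite[Section 1.1]{SSV}, with $O(d)$ examples in read-only memory and a charge for each download. That paper asks for the trade-off between memory, error and downloads, and leaves open whether any gap between bounded and unbounded memory can be proved there.

\subsection{Contributions}

We prove such a gap for least squares. For every fixed $\kappa$ and $\varepsilon$ in high dimension, we determine its size up to an absolute constant (Theorems \ref{thm:1} and \ref{thm:2}). Memory is the only restriction on the algorithm, and the hard instance is the standard Gaussian design. To our knowledge this is the first lower bound of this kind with adaptive random access.

Several ingredients are borrowed. Cutting time into blocks and grouping the inputs by the blocks that read them comes from branching programs \cite{BRS,BJS,BSSV}. Those arguments fix all but a small fraction of the input, which here would already determine $x^*$ to high accuracy. We therefore apply the idea separately to all the pieces of an expansion of $x^*$, and handle adaptivity with martingales. The expansion uses self-avoiding paths and color coding \cite{AYZ,HS}. The induction along a path is modelled on pointer chasing \cite{NW}, and the auxiliary recursion in the proof resembles the update of SAG \cite{SAG}.

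\section{Algorithms}

\begin{definition}[$(s,T)$-algorithm]
An $(s,T)$-algorithm is a procedure of the form of Algorithm \ref{alg}. The maps $\mathrm{index}_t$, $\mathrm{update}_t$ and $\mathrm{output}$ are arbitrary measurable maps. They may depend on a random seed of any length that is independent of the data.
\end{definition}

\begin{algorithm}[h]
\caption{A method with $s$ bits of memory and $T$ reads}\label{alg}
\begin{algorithmic}[1]
\State $\omega\gets0\in\{0,1\}^s$
\For{$t=1,\dots,T$}
\State $l(t)\gets\mathrm{index}_t(\omega)\in[n]$
\State $\omega\gets\mathrm{update}_t(\omega,z_{l(t)},\upsilon_{l(t)})\in\{0,1\}^s$
\EndFor
\State \Return $\hat x=\mathrm{output}(\omega)\in\R^d$
\end{algorithmic}
\end{algorithm}

One read gives the gradient, Hessian and proximal map of one summand. A full gradient costs $n$ reads. The class contains finite-precision versions of LISSA, SVRG, L-BFGS, conjugate gradients and sketched Newton methods, under any sampling rule.

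\section{Convergence Analysis}

\subsection{Assumptions}

\begin{assumption}[Gaussian data]\label{ass}
Fix $\kappa\ge9$ and put $\rho:=(\sqrt\kappa-1)/(\sqrt\kappa+1)\in[1/2,1)$. Let $n=\lceil d/\rho^2\rceil$. All coordinates of the $z_l$ and all labels are independent standard normal variables.
\end{assumption}

Let $Z\in\R^{n\times d}$ and $y\in\R^n$ be the data and labels divided by $\sqrt n$, so that $F(x)=\frac12\norm{Zx-y}^2$. The extreme singular values of $Z$ tend to $1\pm\rho$, so the condition number of $\nabla^2F$ tends to $\kappa$. All limits are for $d\to\infty$. Matrix norms are spectral norms.

\subsection{Basic Properties}

Split the rows of $Z$ into $\Gamma$ fixed classes of nearly equal size, called colors. Do the same with the columns.

\begin{definition}[Paths]
A path of length $j$ is a sequence $(l_0,c_0,l_1,c_1,\dots,l_j,c_j)$ of rows $l_i$ and columns $c_i$. Its value is the $c_j$-th coordinate vector multiplied by
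\[
y_{l_0}Z_{l_0c_0}\prod_{i=1}^jZ_{l_ic_{i-1}}Z_{l_ic_i}.
\]
It is \emph{colorful} if its rows have distinct colors and its columns have distinct colors. Let $V_j$ be the sum of the values of all colorful paths of length $j$. For sets of rows $R_0,\dots,R_j$, let $V(R_0,\dots,R_j)$ be the part of this sum with $l_i\in R_i$ for all $i$.
\end{definition}

The vector $V_j$ is the Neumann term $(Z^\top Z-I)^jZ^\top y$ with repetitions removed. The first lemma says that the tail of the series $\sum_j(-1)^jV_j$ carries a definite part of $x^*$.

\begin{lemma}\label{lem:series}
We have $\norm{x^*}^2\to\rho^2/(1-\rho^2)$ in probability. Let $J\ge1$ and $v:=\rho^{2J+2}/(1-\rho^2)$. There are $J'\ge J$ and $\Gamma$, independent of $d$, such that $V:=\sum_{j=J}^{J'}(-1)^jV_j$ satisfies
\[
\norm V^2\le1.1\,v\qquad\text{and}\qquad\ip{x^*,V}\ge0.9\,v
\]
with probability tending to one.
\end{lemma}

Paths confined to small sets of rows contribute little, however the sets are chosen.

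\begin{lemma}\label{lem:early}
There is an absolute constant $P\in\mathbb N$ with the following property. For each fixed $\Gamma$, with probability tending to one,
\[
\norm{V(R_0,\dots,R_j)}\le10^{-5j}
\]
for all $j\ge1$ and all sets $R_0,\dots,R_j$ of at most $\lceil n/P\rceil$ rows each.
\end{lemma}

Next we sort the paths by the time at which the algorithm could have followed them. Divide time into \emph{periods} of $\lceil n/P\rceil$ reads. Consider an algorithm that stops within $J$ periods, and pad its run to exactly $J$ periods. For the analysis only, freeze its state and append $J'+1$ \emph{extra passes} through the rows $1,\dots,n$.

\begin{definition}[Arrival periods]
Let $p=(p_0,\dots,p_j)$ be a nondecreasing sequence of periods, and put $p_{-1}=1$. Let $R_i(p)$ be the set of rows whose first read at or after the start of period $p_{i-1}$ falls in period $p_i$.
\end{definition}

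Because of the extra passes, each path of length $j\le J'$ satisfies $l_i\in R_i(p)$, $0\le i\le j$, for exactly one $p$. Therefore
\begin{equation}\label{eq:split}
V_j=\sum_pV\bigl(R_0(p),\dots,R_j(p)\bigr),
\end{equation}
and the number of terms is bounded independently of $d$. The main step is to show that terms which arrive after the algorithm has stopped cannot be predicted.

\begin{lemma}\label{lem:late}
Fix $J,J',\Gamma$. Suppose that $s=o(d^2)$ and that $\norm{\hat x}$ is bounded by a constant. If $j\le J'$ and $p_j>J$, then
\[
\ip{\hat x,V(R_0(p),\dots,R_j(p))}\to0\quad\text{in probability.}
\]
\end{lemma}

The reason is as follows. With $o(d^2)$ bits, an algorithm can remember a typical data point only in $o(d)$ directions. The vector that reaches this point along a path was formed after the point was last read, and by induction it avoids those directions. Its inner product with the point is therefore unpredictable until the point is read again. Two things complicate this argument. The memory can encode one data point in terms of others, and the order of the reads can depend on the vector.

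\subsection{Linear Convergence at Best}

\begin{theorem}\label{thm:1}
Let Assumption \ref{ass} hold, let $P$ be the absolute constant of Lemma \ref{lem:early}, and fix an integer $J\ge1$. Every sequence of $(s,T)$-algorithms with $s=o(d^2)$ and $T\le Jn/P$ satisfies
\[
\norm{\hat x-x^*}>\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{J}\norm{x^*}
\]
with probability tending to one.
\end{theorem}

Thus $n$ reads, used in any way, are worth at most a constant number of Chebyshev steps. In particular, no method with subquadratic memory has a dimension-free superlinear rate per pass.

\subsection{The Optimal Number of Reads}

Say that an algorithm \emph{succeeds} if $\norm{\hat x-x^*}\le\varepsilon\norm{x^*}$.

\begin{theorem}\label{thm:2}
There are absolute constants $c,C>0$ with the following property. Let Assumption \ref{ass} hold and fix $0<\varepsilon\le1/4$. There are $\beta,\beta'>0$, depending only on $\kappa$ and $\varepsilon$, such that for all large $d$:
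\begin{enumerate}
\item[(a)] every algorithm with $s\le\beta d^2$ and $T\le c\,n\sqrt\kappa\log(1/\varepsilon)$ succeeds with probability at most $0.01$;
\item[(b)] some algorithm with $s\le Cd\log d$ and $T\le C\,n\sqrt\kappa\log(1/\varepsilon)$ succeeds with probability at least $0.99$;
\item[(c)] some algorithm with $s\le\beta'd^2$ and $T=n$ succeeds with probability at least $0.99$.
\end{enumerate}
\end{theorem}

All proofs are in the Appendix.

\section{Further Considerations}

\subsection{Finite sums and statistical models}

Finite-sum rates are usually stated in terms of $\bar\kappa:=\max_l\norm{z_l}^2/\lambda_{\min}(\nabla^2F)$. Under Assumption \ref{ass}, $\sqrt{n\bar\kappa}=(1+o(1))\,n(\sqrt\kappa-1)/2$. So the lower bound has order $\sqrt{n\bar\kappa}\log(1/\varepsilon)$, the rate of accelerated variance reduction \cite{Katyusha}. It also applies to function values, since $F(\hat x)-F(x^*)\le\frac{\varepsilon^2}{2\kappa}(F(0)-F(x^*))$ implies success whenever the condition number is at most $2\kappa$.

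Repeating every data point equally often leaves $F$ unchanged. This gives instances with $n\gg d$ that need $\Omega(\sqrt{d\bar\kappa}\log(1/\varepsilon))$ reads.

The labels may also contain a signal. Replacing $\upsilon_l$ by $z_l^\top x_0+\upsilon_l$ shifts the minimizer by $x_0$, and an algorithm can make this change itself. Hence it is equally hard to compute the least-squares estimator in the Gaussian linear model to within $\varepsilon$ times its statistical error.

\subsection{What is not proved}

The parameters $\kappa$ and $\varepsilon$ are fixed as $d$ grows. The constant $\beta$ given by the proof is very small, and we do not estimate it. In particular, we do not obtain a gap that is polynomial in $d$. To our knowledge no such gap is known in this model for any explicit problem whose output fits in memory. Our systems are also inconsistent, so the case of exactly noiseless labels remains open.

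\section{Conclusion}

On Gaussian least squares, every memory size from $d\log d$ up to a small multiple of $d^2$ leads to the same number of reads, up to an absolute constant. A method that is faster by more than such a constant must store on the order of $d^2$ bits, as ISSA and Newton's method do.

\section*{Appendix}

We use the following standard bound \cite{Ver}. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$.

Put $\psi(x)=x\log(e/x)$ for $0<x\le1$ and $\psi(x)=1$ for $x\ge1$. There are at most $e^{n\psi(k/n)}$ subsets of $[n]$ with at most $k$ elements. The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on any parameter that is fixed as $d\to\infty$. By fixing the seed, we may assume that the algorithm is deterministic.

\begin{lemma}\label{lem:G}
Let $A$ and $B$ be independent matrices with independent $N(0,1/n)$ entries. Suppose that each has at most $n$ rows, written $a_l$ and $b_k$, and that both have $m\le n$ columns. Let $G=AB^\top$ and fix $\delta>0$. Outside an event of probability $O(e^{-\sqrt n})$:
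\begin{enumerate}
\item[(i)] $\norm A,\norm B\le3$.
\item[(ii)] For every $r\ge1$, each submatrix of $G$ with at most $r$ rows and $r$ columns has squared norm at most $C(\psi(r/n)+n^{-1/2})$.
\item[(iii)] For every joint ordering of the rows and columns of $G$, the matrix that keeps $G_{lk}$ only when $k$ precedes $l$ has norm at most $C$.
\item[(iv)] For every set $S$ of rows, all but at most $\delta n$ indices $k$ satisfy $\bigl|\sum_{l\in S}(G_{lk}^2-\norm{b_k}^2/n)\bigr|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the singular value bound. For (ii), condition on $B$ with $\norm B\le3$. A fixed submatrix has independent Gaussian rows with covariance at most $9I/n$. Its norm is at most $3(2\sqrt r+u)/\sqrt n$, except with probability $2e^{-u^2/2}$. Take $u^2=4n\psi(r/n)+4\sqrt n$ and a union bound over submatrices and $r\le n$.

For (iii), halve the ordered list recursively. Each retained entry has its column in the first half and its row in the second half of exactly one interval. At depth $k$ these submatrices use disjoint rows and disjoint columns, and each has at most $\lceil2^{-k}n\rceil$ of either. By (ii) the total norm is at most $C\sum_{k\le\log_2n+2}(\psi(2^{2-k})+n^{-1/2})^{1/2}$, which is bounded.

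For (iv), condition on $A$ with $\norm A\le3$ and $|\norm{a_l}^2-m/n|\le\delta/2$ for all $l$. This fails with exponentially small probability. For fixed $S$, the sums in (iv) are independent quadratic forms in the vectors $b_k$. Each has mean at most $\delta/2$ in absolute value and variance $O(1/n)$. So more than $\delta n$ of them exceed $\delta$ with probability at most $2^nO(1/n)^{\delta n}$. This allows a union bound over $S$.
\end{proof}

\subsection*{A delayed recursion}

We now prepare the proof of Lemma \ref{lem:late}. Fix $p$ and write $R_i=R_i(p)$. Fix distinct row colors $L_0,\dots,L_j$ and distinct column colors $D_0,\dots,D_j$. Define the blocks of data
\[
A_0=y[L_0],\qquad A_i=Z[L_i,D_{i-1}]\ \ (i\ge1),\qquad B_i=Z[L_i,D_i]\ \ (i\ge0).
\]
They are disjoint and hence independent. Their rows are written $a_l$ and $b_l$ for $l\in L_i$. Let $G_i=A_iB_{i-1}^\top$, and let $\Pi_i$ be the coordinate projection onto $R_i\cap L_i$. The paths with these colors contribute
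\begin{equation}\label{eq:term}
W:=B_j^\top\Pi_jG_j\Pi_{j-1}\cdots\Pi_1G_1\Pi_0A_0
\end{equation}
to $V(R_0,\dots,R_j)$. Vectors indexed by $D_j$ are regarded as vectors in $\R^d$.

\paragraph{Types.} Fix an integer $q\ge2$. Cut each period into $O(1)$ \emph{time blocks} of at most $n/q^2$ reads, numbered from $1$. Let $\tau(t)$ be the time block containing time $t$. Let $\pi_t(l)$ be the set of time blocks in which row $l$ was read strictly before time $t$.

Call $t$ \emph{active} if $\tau(t)\notin\pi_t(l(t))$ and $|\pi_t(l(t))|<q$. Its \emph{type} is then $(\tau(t),\pi_t(l(t)))$. An \emph{$i$-time} is an active time with $l(t)\in L_i$. There are $O(1)$ types. Each row has at most $q$ active times, and at most one of each type.

\paragraph{Links.} For an $(i-1)$-time $e$ and a row $l\in L_i$, put $\lambda(e,l)=1$ if
\[
|\pi_e(l)|<q\qquad\text{and}\qquad\pi_e(l)\cap\bigl(\pi_e(l(e))\cup\{\tau(e)\}\bigr)=\emptyset .
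\]
Otherwise put $\lambda(e,l)=0$. This number is determined by $l(1),\dots,l(e)$.

The extended run has at most $C_0n$ reads, with $C_0$ independent of $q$. So at most $C_0n/q$ rows are read in $q$ or more time blocks. Also, at most $n/q$ rows are read in any $q$ given time blocks. Hence
\begin{equation}\label{eq:few}
\#\{l\in L_i:\lambda(e,l)=0\}\le(C_0+1)n/q .
\end{equation}

Let $\xi$ be a real sequence supported on the $(i-1)$-times. For a time $t$ with $l(t)\in L_i$, let $t^-$ be the previous read of that row, or $0$ if there is none. Define
\begin{equation}\label{eq:xu}
x[\xi](t)=\sum_{t^-<e<t}\lambda(e,l(t))\,\xi(e)\,b_{l(e)},\qquad u[\xi](t)=a_{l(t)}^\top x[\xi](t),
\end{equation}
and set both to zero at other times. They vanish unless $t$ is an $i$-time. If $t$ is an $i$-time of type $(\tau',\pi')$, then, with $\max\emptyset=0$, the definition of $\lambda$ gives
\begin{equation}\label{eq:types}
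x[\xi](t)=\sum_{\substack{(\tau,\pi):\ \tau>\max\pi',\\ \pi\cap\pi'=\emptyset}}\ \ \sum_{\substack{e<t\\ e\text{ of type }(\tau,\pi)}}\xi(e)\,b_{l(e)} .
\end{equation}

\paragraph{The recursion.} Let $[u]$ be the multiple of $1/n$ in $[-1,1]$ nearest to $u$. Put $u_0(t)=y_{l(t)}$ if $t$ is the first read of a row of $L_0$, and $u_0(t)=0$ otherwise. Define successively
\[
\xi_i(t)=\chi_i(t)\,[u_i(t)],\qquad x_{i+1}=x[\xi_i],\qquad u_{i+1}=u[\xi_i].
\]
Here $\chi_i(t)=1$ if $t$ is at or after the start of period $p_{i-1}$ and $l(t)\in R_i$, and $\chi_i(t)=0$ otherwise. Since row $l(t)$ is read at time $t$, the value $\chi_i(t)$ is determined by $l(1),\dots,l(t)$. Three facts follow by induction on $i$.
\begin{enumerate}
\item[(S1)] $\xi_i$ vanishes before the start of period $p_i$.
\item[(S2)] $\chi_i(t)=\one\{l(t)\in R_i\}$ whenever $u_i(t)\ne0$.
\item[(S3)] $\xi_i$ vanishes after extra pass number $i+1$. So for $i<j$, every row is read again after $\xi_i$ has ended.
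\end{enumerate}

\paragraph{Histories.} The \emph{history} $h_t$ consists of the indices $l(1),\dots,l(t)$, the numbers $\xi_i(e)$ for all $i$ and all $e<t$, and the states of the algorithm at the ends of the completed time blocks. It takes at most $e^{S}$ values, where $S=O(s+n\log n)=o(n^2)$. We will use the following locality property.
\begin{enumerate}
\item[(L)] Given the earlier history, whether a time block produces a prescribed record depends only on $B_0,\dots,B_j$ and on the data points listed in that record. The same holds for an initial part of a time block, and the next index is determined before its data point is seen.
\end{enumerate}

Let $\mathcal H^i_t$ be the $\sigma$-field generated by $h_t$ and all the data except $A_i$. This is a filtration in $t$, and $\xi_i(t)$ is $\mathcal H^i_{t+1}$-measurable. At an $i$-time $t$, put
\[
H_t=\{l\in L_i:\pi_t(l)=\pi_t(l(t))\},
\]
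and put $H_t=L_i$ at other times. Let $\mathcal R^i_t\supseteq\mathcal H^i_t$ be generated by $h_t$ and all the data except the rows $H_t$ of $A_i$. This makes sense because $H_t$ is a function of the discrete variable $h_t$.

\begin{lemma}\label{lem:fresh}
For $0\le i\le j$:
\begin{enumerate}
\item[(a)] $\sum_t\E\bigl(\E[\xi_i(t)\mid\mathcal R^i_t]\bigr)^2\to0$;
\item[(b)] $\lim_{M\to\infty}\limsup_{d\to\infty}\E\sum_t\xi_i(t)^2\,\one\{|\xi_i(t)|>M/\sqrt n\}=0$;
\item[(c)] $\limsup_d\E\norm{\xi_i}^2\le81^i$ and $\E\norm{u_i-[u_i]}^2\to0$.
\end{enumerate}
\end{lemma}

We first note how the lemma is used. Write $o_M(1)$ for a quantity whose absolute value has $\lim_{M\to\infty}\limsup_{d\to\infty}$ equal to zero. Let $\xi^M_i=\xi_i\one\{|\xi_i|\le M/\sqrt n\}$ and
\[
\zeta_i(t)=\xi^M_i(t)-\E[\xi^M_i(t)\mid\mathcal H^i_t],\qquad
\zeta'_i(t)=\xi^M_i(t)-\E[\xi^M_i(t)\mid\mathcal R^i_t].
\]
Both sequences are bounded by $2M/\sqrt n$, are supported on the $i$-times, and satisfy (S1) and (S3). The sequence $\zeta_i$ consists of martingale differences. Parts (a) and (b) and Jensen's inequality give
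\begin{equation}\label{eq:approx}
\E\norm{\xi_i-\zeta_i}^2=o_M(1),\qquad\E\norm{\xi_i-\zeta_i'}^2=o_M(1).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:fresh}]
Let $i=0$. At the first read of a row, $H_t$ consists of rows that have never been read. By (L), the label $y_{l(t)}$ is $N(0,1/n)$ given $\mathcal R^0_t$. All three claims follow.

Now let $i\ge1$ and assume the lemma for $i-1$. Write $G=G_i$, $\zeta=\zeta_{i-1}$ and $\zeta'=\zeta'_{i-1}$. All the variables below are bounded by polynomials in $n$ and $\norm Z$, apart from relative entropies, which we bound directly. So the exceptional event of Lemma \ref{lem:G} contributes $o(1)$ to each expectation. That event depends only on $A_i$ and $B_{i-1}$, so it is measurable for all the $\sigma$-fields of level $i-1$. We omit it from the notation.

\medskip\noindent\emph{Step 1: the maps are bounded.}
Fix the type of $e$ and the type of $t$. By \eqref{eq:types}, the corresponding part of the linear map $\xi\mapsto u[\xi]$ is either zero or a submatrix of $G$ restricted to $e<t$. Parts (i) and (iii) of Lemma \ref{lem:G} give, for every $\xi$,
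\begin{equation}\label{eq:bounded}
\norm{u[\xi]}=O(\norm\xi),\qquad\max_t\norm{x[\xi](t)}=O(\norm\xi).
\end{equation}

\medskip\noindent\emph{Step 2: moments.}
For $l\in L_i$, the process
\[
N_l(t)=\sum_{e<t}\lambda(e,l)\,G_{l,l(e)}\,\zeta(e)
\]
is an $\mathcal H^{i-1}_t$-martingale. The reads of row $l$ are stopping times, and the values of $u[\zeta]$ at these times are the successive increments of $N_l$. By (S3) they cover all its terms. The same holds for $x[\zeta]$, with $b_{l(e)}$ in place of $G_{l,l(e)}$. Put $S_e=\{l\in L_i:\lambda(e,l)=1\}$. Orthogonality of martingale differences gives
\begin{equation}\label{eq:ito}
\E\norm{u[\zeta]}^2=\E\sum_e\zeta(e)^2\sum_{l\in S_e}G_{l,l(e)}^2,\qquad
\frac1n\E\sum_t\norm{x[\zeta](t)}^2=\E\sum_e\zeta(e)^2\sum_{l\in S_e}\frac{\norm{b_{l(e)}}^2}n .
\end{equation}
Since $\norm G\le9$, equations \eqref{eq:approx}--\eqref{eq:ito} imply $\limsup\E\norm{u_i}^2\le81^i$.

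The squared increments of $N_l$ sum to at most $324\,qM^2/n$. By Burkholder's inequality, $\E\max_tN_l(t)^4=O(n^{-2})$ for fixed $M$. Hence $\E\sum_tu[\zeta](t)^4=O(1/n)$, so $u[\zeta]$ has the uniform integrability property (b). So does $u_i$, because $\E\norm{u_i-u[\zeta]}^2=o_M(1)$. This proves (b) and (c).

We also claim that
\begin{equation}\label{eq:second}
\E\norm{u_i}^2=\frac1n\E\sum_t\norm{x_i(t)}^2+o(1).
\end{equation}
It suffices to compare the two sums in \eqref{eq:ito} for fixed $M$. Among the times $e$ of one type, the sets $S_e$ decrease. So for $0<\delta<1$, each of them is within $\delta n$ elements of one of at most $2/\delta$ sets. Apply Lemma \ref{lem:G}(iv), with $\delta^2$ in place of $\delta$, to those sets. Apply parts (i) and (ii) to the differences. For all but $2\delta n$ times $e$ of this type,
\[
\Bigl|\sum_{l\in S_e}\bigl(G_{l,l(e)}^2-\norm{b_{l(e)}}^2/n\bigr)\Bigr|\le C\psi(\delta)+o(1).
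\]
For the remaining times the left side is at most $C$. As $\zeta(e)^2\le4M^2/n$ and $\delta$ is arbitrary, \eqref{eq:second} follows.

The rest of the proof shows that the conditional variances of the $u_i(t)$ already account for all of \eqref{eq:second}. This leaves no room for conditional means.

\medskip\noindent\emph{Step 3: conditional laws.}
Fix $\eta>0$ and split $L_i$ into $O(1)$ fixed \emph{cells} of at most $\eta n$ rows. At an $i$-time $t$, let $H'_t$ be the part of $H_t$ in the cell of $l(t)$. At other times let $H_t'=H_t$. Let $\mathcal R'_t\supseteq\mathcal R^i_t$ be generated by $h_t$ and all the data except the rows $H'_t$ of $A_i$.

Consider any set $\pi'$ of time blocks, any subset $H$ of a cell, and any $l\in H$. Keep all the data other than $A_i[H]$ fixed. Let $\mu_{\pi',H}$ be the Gaussian law of $A_i[H]$ conditioned on the following event: each time block in $\pi'$, started from its actual earlier history, reproduces its actual record. Put
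\[
Q(\pi',H,l)=\bigl(I-n\operatorname{Cov}_{\mu_{\pi',H}}(a_l)\bigr)_+ ,
\]
where the subscript denotes the positive part. Put $Q=0$ if the event has measure zero. Then $0\preceq Q\preceq I$. By (L), $Q(\pi',H,l)$ is a function of
\begin{equation}\label{eq:depends}
\text{the history up to the end of time block $\max\pi'$, \ $B_0,\dots,B_j$, \ and the data points read in $\pi'$.}
\end{equation}

Let $t$ be an $i$-time of type $(\tau',\pi')$. Before time $t$, the rows of $H'_t$ were read only in the time blocks of $\pi'$. By (L), no other part of $h_t$ constrains them. So their law given $\mathcal R'_t$ is $\mu_{\pi',H'_t}$. Write $Q_t=Q(\pi',H'_t,l(t))$, and $Q_t=0$ at other times. The vector $x_i(t)$ is a function of $h_t$ and $B_{i-1}$. Therefore
\begin{equation}\label{eq:var}
\operatorname{Var}(u_i(t)\mid\mathcal R'_t)\ge\frac1n\Bigl(\norm{x_i(t)}^2-x_i(t)^\top Q_t\,x_i(t)\Bigr).
\end{equation}

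\medskip\noindent\emph{Step 4: the matrices $Q_t$ have small trace.}
At an $i$-time $t$, let $K_t$ be the relative entropy of the law of $a_{l(t)}$ given $\mathcal R'_t$ with respect to $N(0,I/n)$. Put $K_t=0$ at other times.

Fix a type $(\tau',\pi')$ and a cell. Let $t_0$ be the first time of block $\tau'$, and let $H^\circ$ be the set of rows $l$ in the cell with $\pi_{t_0}(l)=\pi'$. Condition on $h_{t_0}$ and on all the data except $A_i[H^\circ]$.

For a possible value $h$ of $h_{t_0}$, let $r_h$ be the probability of $\{h_{t_0}=h\}$ given all the data except $A_i[H^\circ(h)]$. On $\{h_{t_0}=h\}$, the conditional law of $A_i[H^\circ]$ is its Gaussian law restricted to an event of measure $r_h$. Its relative entropy is $\log(1/r_h)$. By Jensen's inequality, the expectation of this is at most
\[
\log\sum_h\E\frac{\one\{h_{t_0}=h\}}{r_h}\le S .
\]

Under this conditioning, block $\tau'$ reveals rows of $A_i[H^\circ]$ one at a time. The next row to be revealed is a function of the rows revealed so far. When it is read, the conditioning has become exactly $\mathcal R'_t$. Under the unconditioned Gaussian law, rows revealed in this way are independent $N(0,I/n)$ vectors. So the chain rule for relative entropy bounds the expected sum of the corresponding $K_t$ by $S$. Summing over types and cells gives $\E\sum_tK_t=o(n^2)$.

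Let $\theta_k$ be the eigenvalues of $n\operatorname{Cov}(a_{l(t)}\mid\mathcal R'_t)$. Gaussian laws maximize entropy for a given covariance, so
\[
K_t\ge\tfrac12\sum_k(\theta_k-1-\log\theta_k)\ge\tfrac14\sum_k(1-\theta_k)_+^2 .
\]
Thus $\tr Q_t\le2\sqrt{nK_t}$. There are $O(n)$ times, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:trace}
\E\sum_t\tr Q_t=o(n^2).
\end{equation}

\medskip\noindent\emph{Step 5: the incoming vectors avoid $Q_t$.}
Fix a type $(\tau,\pi)$ of $(i-1)$-times, and let $t_0$ now be the first time of block $\tau$. Let $\mathcal G$ be generated by $h_{t_0}$ and all the data except the rows $k$ of $A_{i-1}$ with $\pi_{t_0}(k)=\pi$.

Given $\mathcal G$, the $(i-1)$-times $e$ of this type reveal those rows one at a time. As in Step 4, the conditioning just before such a read is $\mathcal R^{i-1}_e$. Let $w_r$, $0\le r\le n$, be the sum of $\zeta'(e)b_{l(e)}$ over the first $r$ of these times, or over all of them if there are fewer. Then $w_r$ is a martingale given $\mathcal G$. Each row occurs at most once, so $\sum_e\ip{\theta,b_{l(e)}}^2\le9\norm\theta^2$ for every vector $\theta$. The Azuma--Hoeffding exponential supermartingale gives
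\[
\E[e^{\ip{\theta,w_r}}\mid\mathcal G]\le e^{\nu^2\norm\theta^2/2},\qquad\nu^2:=36M^2/n .
\]
Let $0\preceq Q\preceq I$ be $\mathcal G$-measurable. As in \cite{HKZ}, take $\theta=Q^{1/2}g/(\sqrt2\,\nu)$ and average over a standard Gaussian vector $g$. This gives
\begin{equation}\label{eq:quad}
\E\bigl[\exp\bigl(w_r^\top Qw_r/(4\nu^2)\bigr)\mid\mathcal G\bigr]\le\det(I-Q/2)^{-1/2}\le e^{\tr Q/2}.
\end{equation}

Now suppose that $\max\pi'<\tau$ and $\pi'\cap\pi=\emptyset$. None of the rows hidden from $\mathcal G$ was read in a time block of $\pi'$. By \eqref{eq:depends}, all the matrices $Q(\pi',H,l)$ with such a $\pi'$ are $\mathcal G$-measurable. There are $O(n2^{\eta n})$ of them. Include also $Q=0$, and let
\[
\Delta=\max_{r,Q}\Bigl(\frac{w_r^\top Qw_r}{4\nu^2}-\frac{\tr Q}2\Bigr)\ge0 .
\]
By \eqref{eq:quad} and Jensen's inequality, $\E\Delta\le\eta n+O(\log n)$. This maximum covers every set of rows that the algorithm may later choose to leave unread in a cell.

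By \eqref{eq:types}, $x[\zeta'](t)$ is a sum of $O(1)$ vectors of the form $w_r$. For each of them, $Q_t$ belongs to the family just described, so $w_r^\top Q_tw_r\le4\nu^2(\Delta+\tr Q_t/2)$. Summing over $t$ and using \eqref{eq:trace},
\[
\frac1n\E\sum_tx[\zeta'](t)^\top Q_t\,x[\zeta'](t)\le C_1M^2\eta+o(1),
\]
where $C_1$ does not depend on $M$ or $\eta$. Since $Q_t\preceq I$, equations \eqref{eq:approx} and \eqref{eq:bounded} give
\begin{equation}\label{eq:avoid}
\frac1n\E\sum_tx_i(t)^\top Q_t\,x_i(t)\le2C_1M^2\eta+o(1)+o_M(1),
\end{equation}
where the term $o_M(1)$ does not depend on $\eta$.

\medskip\noindent\emph{Step 6: conclusion.}
By Jensen's inequality, \eqref{eq:second}, \eqref{eq:var} and \eqref{eq:avoid},
\begin{align*}
\sum_t\E\bigl(\E[u_i(t)\mid\mathcal R^i_t]\bigr)^2
&\le\E\norm{u_i}^2-\sum_t\E\operatorname{Var}(u_i(t)\mid\mathcal R'_t)\\
&\le2C_1M^2\eta+o(1)+o_M(1).
\end{align*}
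The left side depends on neither $\eta$ nor $M$. Let $d\to\infty$, then $\eta\to0$, then $M\to\infty$. This shows that the left side tends to zero. Part (a) follows from (c), because $\chi_i(t)$ is a function of $h_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:late}]
There are $O(1)$ choices of colors. So it suffices to show that $\ip{\hat x,W}\to0$ in probability for the vector $W$ of \eqref{eq:term}. Note that $W$ does not depend on $q$.

For $l\in L_i$ put $U_i(l)=\sum_{t:\,l(t)=l}\xi_i(t)$. Then $\E\norm{U_0-\Pi_0A_0}^2\to0$. For $i\ge1$, it follows from \eqref{eq:xu}, (S2), (S3) and Lemma \ref{lem:fresh}(c) that
\[
\Pi_iG_iU_{i-1}-U_i=\Pi_iE[\xi_{i-1}]+o_{L^2}(1),\qquad
E[\xi](l):=\sum_e(1-\lambda(e,l))\,(G_i)_{l,l(e)}\,\xi(e).
\]
The linear map $E$ has norm $O(1)$ by \eqref{eq:bounded}. So we may replace $\xi_{i-1}$ by $\zeta_{i-1}$ at a cost of $o_M(1)$. Orthogonality of martingale differences gives
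\[
\E\norm{E[\zeta_{i-1}]}^2=\E\sum_e\zeta_{i-1}(e)^2\sum_{l:\,\lambda(e,l)=0}(G_i)_{l,l(e)}^2 .
\]
By \eqref{eq:few}, Lemma \ref{lem:G}(ii) and Lemma \ref{lem:fresh}(c),
\[
\limsup_d\E\norm{\Pi_iG_iU_{i-1}-U_i}^2\le C\,81^i\,\psi\bigl((C_0+1)/q\bigr).
\]
Telescoping in \eqref{eq:term}, with $\norm{G_i}\le9$ and $\norm{B_j}\le3$, we obtain
\begin{equation}\label{eq:prune}
\lim_{q\to\infty}\limsup_d\E\norm{W-B_j^\top U_j}^2=0 .
\end{equation}

For fixed $q$ we have $\ip{\hat x,B_j^\top U_j}=\sum_t\ip{\hat x,b_{l(t)}}\,\xi_j(t)$, with the sum over $j$-times. The squares of the coefficients sum to at most $q\norm{B_j}^2\norm{\hat x}^2$. So replacing $\xi_j$ by $\zeta_j$ changes the sum by $o_M(1)$ in $L^1$.

By (S1) and $p_j>J$, only times after the end of the algorithm contribute. At those times $\hat x$ is a function of $h_t$. The sum with $\zeta_j$ is therefore a martingale, and its second moment is $O(M^2/n)$. Hence $\ip{\hat x,B_j^\top U_j}\to0$ in probability for every $q$. With \eqref{eq:prune} this proves the lemma.
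\end{proof}

\subsection*{The series and the theorems}

\begin{proof}[Proof of Lemma \ref{lem:series}]
The mean of the inverse Wishart matrix gives $\E\norm{x^*}^2=d/(n-d-1)\to\rho^2/(1-\rho^2)$.

Let $g_c$ be the columns of $Z$, and let $g_c^*$ be the rows of its pseudo-inverse. Then $x^*_c=\ip{g^*_c,y}$ and $\ip{g_c^*,g_{c'}}=\one\{c=c'\}$. Define $\tilde V_j\in\R^d$ by
\[
\tilde V_j(c)=\sum g_c^\top\bigl(g_{c_{j-1}}g_{c_{j-1}}^\top-I/n\bigr)\cdots\bigl(g_{c_0}g_{c_0}^\top-I/n\bigr)\,y,
\]
with the sum over distinct columns $c_0,\dots,c_{j-1}$ different from $c$. Each bracket maps $g_c^*$ to $-g^*_c/n$. Since $\E yy^\top=I/n$,
\begin{equation}\label{eq:corr}
\E\ip{x^*,\tilde V_j}=(-1)^j\,\frac{d(d-1)\cdots(d-j)}{n^{j+1}}\longrightarrow(-1)^j\rho^{2j+2}.
\end{equation}

Expand $\tilde V_j(c_j)$ over the rows. Its terms are
\[
y_{l_0}\prod_{i<j}\bigl(Z_{l_ic_i}Z_{l_{i+1}c_i}-\one\{l_i=l_{i+1}\}/n\bigr)\,Z_{l_jc_j}.
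\]
Each is a product of Hermite polynomials in independent entries, with second moment at most $2^jn^{-2j-2}$. Two such terms are orthogonal unless they are the same polynomial. The polynomial and the order of the columns determine the path, so at most $j!$ paths ending at $c_j$ give the same polynomial.

The colorful terms sum to $V_j$. There are at most $(j+1)^2(1/\Gamma+o(1))(nd)^{j+1}$ other terms. Hence
\begin{equation}\label{eq:color}
\limsup_d\E\norm{\tilde V_j-V_j}^2\le2^jj!\,(j+1)^2/\Gamma .
\end{equation}
Distinct colorful paths give distinct multilinear monomials, so $\E\norm V^2\le\sum_{j\ge J}(d/n)^{j+1}\le v$. Choose $J'$ with $\sum_{j=J}^{J'}\rho^{2j+2}\ge0.99\,v$. By \eqref{eq:corr}, \eqref{eq:color} and the Cauchy--Schwarz inequality, we can then choose $\Gamma$ with $\liminf\E\ip{x^*,V}\ge0.95\,v$.

It remains to show concentration. Consider the set where $\norm y\le2$ and the singular values of $Z$ lie in $[(1-\rho)/2,3]$. Its complement has exponentially small probability. The vector $V$ is a sum of $O(1)$ products of blocks of $Z$ and $y$. So on this set, $\norm{x^*}^2$, $\norm V^2$ and $\ip{x^*,V}$ are bounded and $O(1)$-Lipschitz functions of the entries. Extend them to bounded Lipschitz functions on the whole space. The entries have variance $1/n$, so by the Gaussian Poincar\'e inequality the extensions have variance $O(1/n)$. The original functions have polynomially bounded second moments, so their means differ from those of the extensions by $o(1)$.
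\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:early}]
Let $\phi=2e^{\mathrm i\theta}$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$. Then $\E\phi=1$ and $\E\phi^k=0$ for $k\ge2$. Attach an independent copy of $\phi$ to each row color and each column color. Let $\Phi$ and $\Phi'$ be the resulting diagonal matrices on rows and on columns. The product of the weights along a path has mean one if the path is colorful, and mean zero otherwise.

Let $N$ be $Z\Phi'Z^\top$ with its diagonal set to zero. Removing the diagonal discards only paths that are not colorful. Writing $\Pi_R$ for the coordinate projection onto $R$,
\begin{equation}\label{eq:phi}
V(R_0,\dots,R_j)=\E_\phi\bigl[\Phi'Z^\top\,\Pi_{R_j}\Phi\,N\,\Pi_{R_{j-1}}\Phi\,N\cdots N\,\Pi_{R_0}\Phi\,y\bigr].
\end{equation}

Let $\delta=10^{-9}$. Let $D$ be a real diagonal matrix with entries $\pm2$ that is constant on each column color. For a unit vector $w\in\R^n$, the coordinates of $Z^\top w$ are independent $N(0,1/n)$. By Bernstein's inequality, $|w^\top ZDZ^\top w-\tr D/n|\le\delta$ except with probability $2e^{-\delta^2n/C}$.

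Take a union bound over the $2^\Gamma$ matrices $D$, over the sets $R$ of at most $3n/P$ rows, and over a $1/4$-net of the unit sphere of $\R^R$. The number of choices is at most $2^\Gamma e^{Cn\psi(3/P)}$. So if the absolute constant $P$ is large enough, then with probability tending to one,
\[
\norm{\Pi_R(ZDZ^\top-(\tr D/n)I)\Pi_R}\le2\delta\qquad\text{for all such }R\text{ and }D .
\]
By convexity the same bound holds with $D$ equal to the real or the imaginary part of $\Phi'$. Deleting the diagonal at most doubles the norm of a matrix. Taking $R=R_i\cup R_{i-1}$, we get $\norm{\Pi_{R_i}N\Pi_{R_{i-1}}}\le8\delta$. When $\norm Z\le3$ and $\norm y\le2$, the norm of \eqref{eq:phi} is therefore at most $24(16\delta)^j\le10^{-5j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Take $v$, $J'$, $\Gamma$ and $V$ from Lemma \ref{lem:series}. Then $\norm{x^*}\to\rho^{-J}\sqrt v$ in probability. Replace $\hat x$ by $0$ whenever $\norm{\hat x}>2\rho^{-J}\sqrt v$. This changes the probability in the theorem by $o(1)$.

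Split $V=V^{\mathrm{early}}+V^{\mathrm{late}}$ by \eqref{eq:split}, according to whether $p_j\le J$ or $p_j>J$. For $j\ge J$ there are at most $2^{J+j}\le4^j$ nondecreasing sequences with $p_j\le J$. Each set $R_i(p)$ is read within one period. So Lemma \ref{lem:early} gives, with probability tending to one,
\[
\norm{V^{\mathrm{early}}}\le\sum_{j\ge J}4^j10^{-5j}\le10^{-4J}.
\]
Lemma \ref{lem:late} gives $\ip{\hat x,V^{\mathrm{late}}}\to0$ in probability.

Suppose that $\norm{\hat x-x^*}\le\frac12\rho^J\norm{x^*}$. Outside an event of probability $o(1)$,
\begin{align*}
0.9\,v\le\ip{x^*,V}&=\ip{x^*-\hat x,V}+\ip{\hat x,V^{\mathrm{early}}}+\ip{\hat x,V^{\mathrm{late}}}\\
&\le\tfrac12\sqrt{1.1}\,v+2\rho^{-J}\sqrt v\,10^{-4J}+0.01\,v .
\end{align*}
Since $\rho\ge1/2$, we have $\rho^{-J}\le2^J$ and $\sqrt v\ge4^{-J}$. The middle term is at most $2\cdot8^J10^{-4J}v\le0.01\,v$. The right side is then less than $0.6\,v$, a contradiction.
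\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
(a) Let $J=\lfloor\log(1/(2\varepsilon))/\log(1/\rho)\rfloor$. Then $J\ge1$ and $\frac12\rho^J\ge\varepsilon$. We have $\log(1/\rho)\le3/\sqrt\kappa$ and $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$, so $J\ge\sqrt\kappa\log(1/\varepsilon)/12$. Put $c=1/(12P)$.

Suppose that no $\beta>0$ works. Then there are dimensions $d_k\to\infty$ and algorithms with $s\le d_k^2/k$ and $T\le Jn/P$ that succeed with probability greater than $0.01$. This contradicts Theorem \ref{thm:1}.

(b) With probability tending to one, the spectrum of $Z^\top Z$ lies in $[(1-\rho)^2/2,\,2(1+\rho)^2]$. Chebyshev iteration on this interval reaches relative error $\varepsilon/2$ in at most $C\sqrt\kappa\log(1/\varepsilon)$ steps. Each step takes one pass and a constant number of vectors. The number of steps does not depend on $d$, so rounding to multiples of $d^{-3}$ changes the output by $o(1)$.

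(c) Read the data once, and store each entry rounded to the nearest point of $\delta\mathbb Z\cap[-1/\delta,1/\delta]$. This takes $O(d^2)$ bits. The rounding errors are independent and identically distributed, with mean zero and finite fourth moment. Their variance $\sigma_\delta^2$ tends to zero with $\delta$. By the Bai--Yin theorem \cite{Ver} and the law of large numbers, rounding changes $Z$ and $y$ by at most $2\sigma_\delta+o(1)$ in norm. The least singular value of $Z$ tends to $1-\rho$, and $\norm{x^*}$ tends to a positive constant. So for a small enough fixed $\delta$, the exact minimizer for the rounded data succeeds with probability tending to one.
\end{proof}

\end{document}
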